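# On the Number of Clusters Selected by ICL and Variational Bayes in the Sparse Stochastic Block Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** The integrated classification likelihood (ICL) and the mean-field variational Bayes (VB) bound are standard criteria for choosing the number of clusters in a stochastic block model. We study their global maximizers on graphs with $N$ nodes, $q$ clusters, a fixed positive affinity pattern, and average degree of order $d$. First, when the number of candidates is bounded, ICL is consistent under an explicit condition on $d$. If the clusters have distinct expected degrees, $d\ge C\log\log N$ suffices. Second, in the assortative planted partition model with $q\ge3$, ICL has a sharp threshold at $d=\log N$. It selects too many clusters from a large constant degree up to $\log N-2\log\log N$, and it is consistent from $\log N+C\log\log N$ on. Third, if $q\ge2$ and the expected degrees are equal, VB selects too many clusters at every sufficiently large constant degree.

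## 1 Introduction

Fitting a stochastic block model (SBM) to a graph involves two decisions: how many clusters there are, and which node belongs where. The Bayesian tool for the first decision is the marginal likelihood, a sum over all cluster assignments. This sum is rarely computed. It is usually replaced by a single assignment, which gives ICL (Biernacki et al., 2000; Daudin et al., 2008; Côme and Latouche, 2015), or by a product distribution over assignments, which gives the VB criterion (Latouche et al., 2012).

Hayashi, Konishi and Kawamoto (2016) pointed out that both replacements are hard to justify on sparse graphs. The assignments remain uncertain there, so neither criterion approximates the log marginal likelihood well. In their simulations, a plug-in form of ICL chose too few clusters.

A large error in the value of a criterion does not tell us which model it selects, because the error may be the same for all sufficiently rich candidates. This paper studies the selection itself. We call a criterion *consistent* if it selects the true number of clusters with probability tending to one. For globally maximized criteria and positive affinities, we prove the following.

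- **ICL can be consistent far below the exact recovery threshold.** We give a sufficient condition that applies to every fixed affinity pattern, up to dense graphs, when the number of candidates is bounded. For almost every pattern it asks only for degrees of order $\log\log N$ (Theorem 1).
- **ICL overfits the standard benchmark.** In the assortative planted partition model with at least three clusters, it overfits from a large constant degree up to the connectivity threshold, and this threshold is sharp (Theorem 2, Corollary 2).
- **VB also overfits.** This happens at every large constant degree, in every model with at least two clusters and equal expected degrees (Theorem 3).

**Notation.** We write $L=\log N$, and "whp" means with probability tending to one. The letters $c,C$ denote positive constants that may change from line to line. They depend only on the true model and on the number of candidates, unless stated otherwise.

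## 2 Background

### 2.1 SBM

Let $X$ be the adjacency matrix of a simple graph on $N$ nodes. A parameter $\theta$ with $K$ clusters consists of proportions $\gamma^\theta$ and a symmetric affinity matrix $\pi$. For a labeling $z\in[K]^N$,
$$
p_\theta(X,z)=\prod_i\gamma^\theta_{z_i}\prod_{i<j}\pi_{z_iz_j}^{X_{ij}}(1-\pi_{z_iz_j})^{1-X_{ij}} .
$$

The graph and its true labeling $s$ are drawn from $p_*=p_{\theta^*}$. This model has $q$ clusters, fixed positive proportions $\gamma$, and affinities $\pi^*_{kl}=dW_{kl}/N$. The matrix $W$ is fixed and has positive entries and distinct rows. The parameter $d$ may depend on $N$, subject to $\max\pi^*_{kl}\le1-c_*$ for a constant $c_*>0$.

A node of cluster $k$ has expected degree about $du_k$, where $u_k=\sum_l\gamma_lW_{kl}$. The model is *balanced* if all $u_k$ are equal, and we then normalize $u_k=1$. The *planted partition model* is the balanced model with $\gamma_k=1/q$, diagonal entries $w_{\rm in}$ and off-diagonal entries $w_{\rm out}$. It is *assortative* if $w_{\rm in}>w_{\rm out}$.

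### 2.2 ICL and VB

Allowing empty clusters, put
$$
\ell(z)=\max_\theta\log p_\theta(X,z),\qquad \ell_K=\max_{z\in[K]^N}\ell(z),
$$
$$
\mathrm{pen}_K=\frac{K-1}2\log N+\frac{K(K+1)}4\log\binom N2 .
$$
ICL selects the $K\le K_{\max}$ that maximizes $\ell_K-\mathrm{pen}_K$.

For a product distribution $\tau=\bigotimes_i\tau_i$ on $[K]^N$ with entropy $\mathrm{Ent}(\tau)$, put
$$
J(\tau,\theta)=\mathbb E_{Z\sim\tau}\log p_\theta(X,Z)+\mathrm{Ent}(\tau),\qquad J_K=\max_{\tau,\theta}J(\tau,\theta).
$$

The *exact ICL* of Côme and Latouche (2015) and the *VB criterion* of Latouche et al. (2012) integrate over $\theta$ against fixed Dirichlet and beta priors instead of maximizing. For fixed $K$, their maxima are $\ell_K+O(L)$ and $J_K+O(L)$, respectively. Indeed, the parameters $(1-N^{-2})\theta+N^{-2}\theta'$, with $\theta'$ arbitrary, have prior mass at least $N^{-C}$ and lose only $O(1)$ relative to $\theta$.

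### 2.3 Ties on a Sparse Graph

The *profile* of a node lists its numbers of neighbors in the true clusters. For a node of cluster $k$, a profile near $dx$ has large deviation cost $dD_k(x)$, where
$$
D_k(x)=\sum_l\Big(x_l\log\frac{x_l}{\gamma_lW_{kl}}-x_l+\gamma_lW_{kl}\Big).
$$
For $k\ne k'$, let $I_{kk'}=\{l:W_{kl}\ne W_{k'l}\}$ and define
$$
\mathcal P_{kk'}=\{x\ge0:\ x_l=0\text{ for }l\in I_{kk'},\ \ D_k(x)=D_{k'}(x)=\min_lD_l(x)\},
$$
$$
\mu=\min_{k\ne k'}\ \inf_{x\in\mathcal P_{kk'}}D_k(x)\in(0,\infty].
$$
Each $\mathcal P_{kk'}$ is a polyhedron, since the differences $D_k-D_l$ are affine. It describes nodes that are tied between two best clusters and have no edge that could separate them.

If the $u_k$ are distinct, these sets are all empty and $\mu=\infty$. In the assortative planted partition model, the best clusters are those with the largest $x_l$. Hence $\mathcal P_{kk'}=\{0\}$ and $\mu=1$.

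## 3 Asymptotic Evaluation of the Criteria

### 3.1 Classification Likelihood

The first theorem bounds what additional clusters can gain. All proofs are in the appendices.

**Theorem 1.** *Fix $K_{\max}\ge q$. There is a constant $C_0$ such that, if*
$$
d\ge C_0\log L\qquad\text{and}\qquad \mu d\ge L+C_0\log L,\tag{1}
$$
*then whp $\ell_K-\mathrm{pen}_K<\ell_q-\mathrm{pen}_q$ for every $K\le K_{\max}$ with $K\ne q$.*

Condition (1) allows $N^{1-o(1)}$ nodes to be misclassified, while the penalty is only of order $\log N$. The usual comparison with the true labeling is therefore too coarse. The proof compares a maximizer with local modifications of itself.

The second theorem shows that the second inequality in (1) cannot simply be dropped. For a balanced model, put $\lambda=\max_{k,l}\gamma_lW_{kl}$ and, for $j\ge1$,
$$
\Gamma_j=\log\frac1{\max_k\gamma_k}+(j-1)\log\frac{2(j-1)}{\lambda}-\log j!-(2j-1),
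$$
with $0\log0=0$.

**Theorem 2.** *Suppose the model is balanced and $\Gamma_j>0$. There are $d_0,c>0$, depending also on $j$, such that if $d_0\le d\le(L-2\log L)/j$, then whp*
$$
\ell_{q+1}-\ell_q\ge cNe^{-jd}\ge cL^2 .
$$

We have $\Gamma_1>0$ exactly when every proportion is below $1/e$. By Stirling's formula, $\Gamma_j>0$ for large $j$ whenever $\lambda<2/e$.

### 3.2 Variational Bound

**Theorem 3.** *Suppose the model is balanced and $q\ge2$. There is $d_0$ such that, for every fixed $d\ge d_0$ and some $c(d)>0$, whp*
$$
J_{q+1}-J_q\ge c(d)N .
$$

## 4 Model Selection

### 4.1 Selected Number of Clusters

Fix $K_{\max}>q$. The theorems and Sections 2.2 and 2.3 give the following.

**Corollary 1.** *If the expected degrees of the clusters are distinct, ICL is consistent whenever $d\ge C_0\log\log N$.*

**Corollary 2.** *In the assortative planted partition model with $q\ge3$:*

1. *If $d_0\le d\le\log N-2\log\log N$, then whp ICL selects more than $q$ clusters. So does every criterion of the form $\ell_K+O(\log N)$, including the exact ICL.*
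2. *If $d\ge\log N+C_0\log\log N$, ICL is consistent.*

To first order, this threshold does not depend on $w_{\rm in}/w_{\rm out}$. It lies strictly below the exact recovery threshold $q\log N/(\sqrt{w_{\rm in}}-\sqrt{w_{\rm out}})^2$ of Abbe and Sandon (2015).

**Corollary 3.** *In a balanced model with $q\ge2$ and fixed $d\ge d_0$, whp the VB criterion selects more than $q$ clusters. So does every criterion of the form $J_K+o(N)$.*

### 4.2 Why Spurious Clusters Pay

We describe the two mechanisms informally.

In the planted partition model, a fraction $e^{-d}$ of the nodes is isolated. In an ordinary cluster, an isolated node contributes $-\log q$ for its label and $-d$ for its missing edges. In a cluster reserved for isolated nodes, it contributes $-d$ for its label, nothing for its missing edges, and $-1$ for shrinking the other proportions. The net gain is $\log q-1$, which is positive for $q\ge3$. In general, $\Gamma_j$ bounds from below the limiting gain per tree component with $j$ nodes.

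VB avoids this gain, because its entropy term refunds $\log q$. It fails instead on nodes of very high degree. Moving a suitable group of such nodes, each of degree $r$, to a new cluster costs $O(\log r)$ per node. Their neighbors adjust, and under the mean-field approximation the next layer adjusts as well. This second adjustment earns a small constant per edge on average, which wins when $r$ is large.

## 5 Related Work

**Bayesian Methods.** Bickel et al. (2013) showed that variational parameter estimates are asymptotically normal when $q$ is known and the degree grows faster than $\log N$. Jiang and Tokdar (2021) proved posterior consistency for the number of clusters under a diagonally dominant prior.

The closest work on sparse ICL is by Papamichalis and Ruane (2026). At constant degree, they find the signal strength at which the planted labeling outscores the one-cluster labeling, and they bound the overlap of the maximizer with the truth. Those results do not determine how many clusters the maximizer uses. Corollary 2 shows that, for $q\ge3$ and large constant degree, it uses too many.

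**Model Selection.** Wang and Bickel (2017) and Hu et al. (2020) use penalties of order at least $N$. Cerqueira and Leonardi (2020) and Cerqueira, Leonardi and Matias (2026) need only $d\to\infty$ and a penalty of order $K^3\log N$, with no bound on $K$. Their criteria sum over all labelings. Theorem 2 shows that replacing this sum by its largest term can destroy consistency. We know of no earlier proof of consistency for the ICL criterion itself in the range of Theorem 1.

**Techniques.** Likelihood bounds through Hellinger affinities, and the counting of types, are standard. Restricting a first moment to locally optimal solutions is an idea from random satisfiability (Kirousis et al., 1998). The peeling argument in Appendix D follows Alon and Kahale (1997).

## 6 Discussion

The theorems concern global maximizers. A local search, or a plug-in labeling, need not find the spurious clusters. The constants $d_0$ and $C_0$ are not explicit, and the gain in Theorem 3 may be very small.

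Three questions remain open. We do not know for which models the condition $d\ge C_0\log\log N$ can be removed. We have not located the ICL threshold for the planted partition with two clusters, or the VB threshold for growing degree. Finally, Theorem 1 does not cover a growing $K_{\max}$.

## A Location of the Maximizer

Fix $K\ge q$, and let $d\ge d_0$ with $d_0$ large. Put $V_k=\{i:s_i=k\}$. For $z\in[K]^N$, put
$$
V_{ak}=\{i:z_i=a,\ s_i=k\},\qquad n(z)=|\{i:z_i\ne s_i\}|,\qquad \Psi(n)=n\log(eN/n).
$$
We assume $|V_k|=\gamma_kN+O(N^{2/3})$ and $\max_\theta p_\theta(s)\le Np_*(s)$, both of which hold whp. The fitted parameter $\hat\theta(z)$ consists of empirical frequencies, with $0/0=0$. It lies in a deterministic set $\Theta$ of size at most $N^C$.

We use the inequality of Finner (1992). If $f_t\ge0$ are functions of independent variables, and each variable enters at most two of them, then $\mathbb E\prod f_t\le\prod(\mathbb Ef_t^2)^{1/2}$. For events of this kind it gives $\Pr(\bigcap E_t)\le\prod\Pr(E_t)^{1/2}$, and it gives the Chernoff bounds with halved exponents.

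Let $h^2(p,p')=1-\sqrt{pp'}-\sqrt{(1-p)(1-p')}$, so that $h$ is a metric. Put
$$
H(z,\theta)=\sum_{i<j}h^2(\pi_{z_iz_j},\pi^*_{s_is_j}).
$$

**Lemma A.1.** *Whp, for all $z$ and $\theta$,*
$$
\log\frac{p_\theta(X\mid z)}{p_*(X\mid s)}\le-H(z,\theta)+C\Psi(n(z))+CL.\tag{2}
$$
*Moreover, $H(z,\theta)\ge cd\min(|V_{ak}|,|V_{ak'}|)$ for all $a$ and $k\ne k'$.*

*Proof.* Given $s$, the square root of the ratio has mean at most $e^{-H}$. At most $e^{C\Psi(n)}$ labelings have $n(z)=n$. Markov's inequality therefore gives (2), with $-2H$, for all affinities that are multiples of $N^{-2}$.

A general affinity $p$ can be rounded to such a multiple in $[(1-N^{-2})p,(1-N^{-2})p+N^{-2}]$. This lowers the log-likelihood by at most $O(1)$ and leaves a Hellinger sum of at least $H/2-1$. This proves (2).

For the last claim, choose $l\in I_{kk'}$ and form disjoint pairs $i\in V_{ak}$, $i'\in V_{ak'}$. For each other node $j\in V_l$, the triangle inequality shows that $ij$ and $i'j$ together contribute at least $cd/N$. ∎

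Call $z$ *aligned* if, for each $k\le q$, cluster $k$ holds a largest share of $V_k$. We then call clusters $1,\dots,q$ the *cores* and the others *extra*. For every $\theta$:

- **(a)** If no renaming aligns $z$, then $H\ge cNd$, because one cluster holds a share $1/K$ of two true clusters.
- **(b)** If $z$ is aligned, then $\log p_\theta(z)\le\log p_*(s)+Cn(z)+L$. Indeed, the left side is at most $\sum_{k\le q}n_k\log(n_k/N)$, and the core sizes $n_k$ are at least $cN$.
- **(c)** If $z\in[q]^N$ is aligned, then $H\ge cd\,n(z)$.

We have $\ell_q\ge\log p_*(X,s)\ge\log p_*(X\mid s)-CN$. By (2) and (a), whp
$$
\ell_{K'}\le\ell_q-cNd\qquad(K'<q).\tag{3}
$$
For the same reason, every maximizer $z\in[K]^N$ can be aligned. By (2) and (b), it then satisfies
$$
H(z,\hat\theta(z))\le C\Psi(n(z))+CL.\tag{4}
$$

**Lemma A.2.** *Whp $p_*(X)\le e^\Delta p_*(X,s)$, where $\Delta=Ne^{-cd}+CL$.*

*Proof.* By (a)–(c), the conditional mean of $\sum_{z\in[q]^N}\sqrt{p_*(X,z)/p_*(X,s)}$ given $s$ is at most
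$$
q^Ne^{CN-cNd}+q!\sqrt N\,(1+qe^{C-cd})^N .
$$
The square of this sum bounds $p_*(X)/p_*(X,s)$. Apply Markov's inequality. ∎

**Lemma A.3.** *There is $c_1\in(0,1/4)$ with the following property. Put $\epsilon=e^{-c_1\min(d,L)}$. Whp, $\ell_K$ is attained at an aligned $z$ for which one of the following holds:*

1. *$n(z)\le\epsilon N$, and the fitted proportions and affinities of the cores are within a factor $1+O(\epsilon^{1/3})$ of the true ones.*
2. *$z$ has a nonempty cluster of size at most $\sqrt N$, and $X$ has a node of degree at least $\sqrt N$.*

*Proof.* Draw independent uniform weights $\xi_{ia}$. Among the maximizers, take the one with the largest $\sum_i\xi_{iz_i}$, and let $\theta=\hat\theta(z)$. Name its clusters so that it is aligned. If $n(z)\le\epsilon N$, the first alternative follows from (4).

Suppose $n(z)>\epsilon N$. Some $V_{ak}$ with $a\ne k$ has at least $n(z)/K^2$ nodes. Restrict (4) to the rows in $V_{ak}$, and then to the rows in $V_{kk}$. The triangle inequality gives
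$$
\sum_jh^2(\pi_{az_j},\pi_{kz_j})\le C\log(e/\epsilon).
$$

Suppose first that an entry in row $a$ or row $k$ exceeds $1-c_*/2$. Each pair of nodes in that block contributes a constant to $H\le CN$. Clusters $a$ and $k$ have at least $c\epsilon N$ nodes, so the other cluster of the block has at most $C/\epsilon$ nodes. One of them has degree at least $c\epsilon N$. This gives the second alternative.

Otherwise $1-h^2\ge c_*/2$ in every term. The pair $(z,\theta)$ is then *loose*, meaning that it has two clusters $a,k$ of size at least $c\epsilon N$ with
$$
\prod_j\big(1-h^2(\pi_{az_j},\pi_{kz_j})\big)\ge\epsilon^C .
$$
Here $C$ does not depend on $c_1$, and looseness does not refer to $s$ or to the names of the clusters. We show that the selected maximizer is whp not loose.

Fix a loose pair and draw $X$ from $p_\theta(\cdot\mid z)$. Form $c\epsilon N$ disjoint pairs of nodes, each with one node in $a$ and one in $k$. For one pair, let $f$ be the law of its two rows, omitting their common entry. Let $f'$ be the law after the two labels are swapped. By symmetry and the Cauchy–Schwarz inequality,
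$$
\Pr\nolimits_f(f'\ge f)\ge\tfrac12\sum\min(f,f')\ge\tfrac14\Big(\sum\sqrt{ff'}\Big)^2\ge\tfrac14\epsilon^{4C}.
$$
Independently, the swap increases $\sum_i\xi_{iz_i}$ with probability $1/2$. For the selected maximizer, these two events cannot occur together. By Finner's inequality, the probability that they occur together for no pair is at most $\exp(-cN\epsilon^{4C+1})$.

By Lemma A.2, the maximizer whp satisfies $p_*(X)\le e^\Delta p_\theta(X,z)$. Summing over $X$, $z$ and $\theta$, it is loose with probability at most
$$
o(1)+|\Theta|\exp(\Delta-cN\epsilon^{4C+1}).
$$
This tends to zero if $c_1$ is small and $d_0$ is large. ∎

## B Proof of Theorem 1

The case $K<q$ follows from (3). Fix $K>q$, and let $z$ be given by Lemma A.3. Let $A$ be a large constant. By passing to subsequences, we may treat $d\ge AL$ and $d\le AL$ separately.

### B.1 The Case $d\ge AL$

*The maximizer refines $s$.* Place boxes of radius $\eta d$ around the $q$ mean profiles, with $\eta$ so small that the boxes are $\eta d$ apart. Let $E$ be the event that every profile lies in the box of its true cluster. It holds whp when $A$ is large.

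Fix $s$, a labeling $z'$ and $\theta\in\Theta$. Under $p_\theta(\cdot\mid z')$, the nodes of a cluster $a$ have the same mean profile up to an error of one. So there is an index $f(a)$ such that each of them falls in a box other than box $f(a)$ with probability at most $e^{-cd}$. Put $b_f=|\{i:f(z'_i)\ne s_i\}|$. Finner's inequality gives
$$
p_\theta(E\mid z')\le\sum_{f:[K]\to[q]}e^{-cdb_f}.
$$
If $z'$ does not refine $s$, then every $b_f\ge1$, so $e^{-cdb_f}\le e^{-cd/2}N^{-2b_f}$. Moreover,
$$
\sum_{z'}p_\theta(z')N^{-2b_f}\le\prod_i\big(\gamma^\theta(f^{-1}(s_i))+N^{-2}\big)\le CNp_*(s).
$$
By Markov's inequality, the probability that $E$ holds and some non-refining $z'$ has $\ell(z')\ge\log p_*(X,s)$ is at most $N^Ce^{-cd/2}\to0$.

*Refinements do not pay their penalty.* Let $z$ have $K'$ nonempty clusters. If $K'=q$, then $\ell_K=\ell_q$ and we are done. Otherwise Lemma A.3 gives a nonempty cluster of size at most $N^{1-c}$. By (4), the fitted core affinities lie in $[cd/N,1-c]$. We bound the mean of $\sum e^{\ell(z')-\ell(s)}$ over aligned refinements $z'$ with these properties. We condition on $s$ and on the edge counts of its blocks, which are whp $O(Nd)$.

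Put $\beta(n,e)=\binom ne(e/n)^e(1-e/n)^{n-e}$. Stirling's formula gives
$$
\beta(n,e)\asymp\big(1+e(n-e)/n\big)^{-1/2},\qquad \sum_e\beta(n,e)\le C\sqrt{n+1}.
$$
Fix $z'$ and values of its block edge counts. Their conditional probability, times the edge part of $e^{\ell(z')-\ell(s)}$, equals the product of $\beta$ over the blocks of $z'$ divided by the same product for $s$.

The core blocks cancel the denominator up to a constant, and their counts are determined by the others. There are $\alpha=\binom{K'+1}2-\binom{q+1}2$ other blocks, one of which has at most $N^{2-c}$ pairs. Summing over their counts gives at most $CN^{\alpha-c/2}$. Summing the label part over $z'$ gives at most $CN^{(K'-q)/2}$, again by Stirling's formula.

The mean is thus at most $CN^{-c/2}e^{\mathrm{pen}_{K'}-\mathrm{pen}_q}$. Markov's inequality and $\ell(s)\le\ell_q$ complete this case.

### B.2 The Case $d\le AL$

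It suffices to show that whp $\ell_K-\ell_q\le L$. We choose a small constant $\eta$, then large constants $M$ and $R$, and finally $C_0$. Put
$$
\phi_k(x)=\sum_lx_l\log W_{kl}-du_k .
$$
Up to a term that does not depend on $k$, this is $-dD_k(x/d)$. Write $x(I)=\sum_{l\in I}x_l$.

**Step 1: a typical event.** Let $\mathcal G$ be the event that $s$ is as in Appendix A and the following hold.

- **(G1)** All degrees are at most $CL$.
- **(G2)** Every set of $n\le NL^{-20}$ nodes spans at most $2n$ edges.
- **(G3)** No node $i$ has a profile within $\ell^1$ distance $2R$ of a vector $x\ge0$ such that, for some $k'\ne s_i$, we have $x(I_{s_ik'})\le R$ and $\min(\phi_{s_i}(x),\phi_{k'}(x))\ge\max_l\phi_l(x)-M$.

(G1) holds whp by Chernoff's bound. (G2) fails with probability at most $\sum_{n\le NL^{-20}}(Cd^2n/N)^n\to0$.

A profile excluded by (G3) violates the linear constraints defining $d\mathcal P_{s_ik'}$ by $O(1)$. If this polyhedron is empty, that is impossible for large $d$, by Farkas' lemma. Otherwise the profile is within $O(1)$ of it. This is Hoffman's (1952) bound: the distance to a nonempty polyhedron is at most the largest violation times a constant depending only on the constraint matrix.

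Under (G1) there are at most $L^C$ such profiles. Each has probability at most $L^{C'}e^{-\mu d}$, where $C'$ depends on $M$ and $R$. By (1), $\mathcal G$ holds whp.

**Step 2: localization.** By (G1), the first alternative of Lemma A.3 holds, and $\epsilon\le L^{-20}$. Suppose $\ell_K-\ell_q>L$. Let $T$ be the set of nodes in extra clusters, and put $m=|T|\ge1$.

Let $U$ be the union of the components that meet $T$ in the graph induced on $\{i:z_i\ne s_i\}$. Put $B=U\setminus T$. Let $y$ equal $z$ on $U$ and $s$ elsewhere. Then $y=z$ on all neighbors of $U$.

Let $m_a$ be the size of an extra cluster $a$, and let $e_{al}$ be its number of edges to core $l$. Define a parameter $\theta$ as follows.

- The proportions are $m_a/N$ for extra clusters and $(1-m/N)\gamma_k$ for cores.
- The affinities among cores are $\pi^*$, and those among extra clusters are the fitted ones.
- The remaining affinities are $\pi_{al}=e_{al}/(m_aN\gamma_l)$.

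For given $m$, this parameter lies in a deterministic set $\Theta_m$ of size at most $(mL)^C$. By (G1) and (G2), we may restrict $\Theta_m$ in three ways. Affinities involving a core are at most $CL/N$. Affinities involving an extra cluster $a$ are at most $CL/m_a$. The expected number of edges inside $T$ is at most $2m$.

We claim that, for every $\sigma\in[q]^N$ that equals $s$ outside $U$,
$$
p_\theta(X,y)\ge Ne^{-|U|/L}p_*(X,\sigma).\tag{5}
$$
To see this, let $z'$ equal $\sigma$ on $U$ and $z$ elsewhere. Let $\theta'$ consist of the fitted core affinities and the renormalized core proportions. Then $p_{\hat\theta(z)}(X,z)/p_{\theta'}(X,z')\ge N$.

Compare this ratio with $p_\theta(X,y)/p_*(X,\sigma)$. In both, pairs outside $U$ cancel, and each label outside $U$ contributes $1-m/N$. For each node of $U$, the change of parameters alters the logarithm by $O(L\epsilon^{1/3})$. The change from $z$ to $s$ outside $U$ affects only its non-edges, and alters the logarithm by $O(L\epsilon)$. This proves (5).

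Call $(X,s,y)$ a *witness* for $\theta\in\Theta_m$ if the following hold:

- $(X,s)\in\mathcal G$, and $y$ has the extra cluster sizes prescribed by $\theta$;
- $U=\{i:y_i\ne s_i\}$ has at most $NL^{-20}$ nodes, and each of its components meets $T$;
- inequality (5) holds.

For a family $\mathcal F$ of witnesses, the probability that the data extend to a member of $\mathcal F$ is at most $\sum_{\mathcal F}p_*(X,s)$. By (5), this is at most $w(\mathcal F)/N$, where
$$
w(\mathcal F)=\sum_{\mathcal F}p_\theta(X,y)\,e^{|U|/L}\min_\sigma\frac{p_*(X,s)}{p_*(X,\sigma)}.\tag{6}
$$
Since $\sum_m(mL)^Ce^{-cm}/N\to0$, we may discard any family with $w(\mathcal F)\le e^{-cm}$.

The minimum in (6) is at most one. By (G2), the labels and pairs inside $U$ contribute at most $C^{|U|}$ to any ratio $p_*(X,s)/p_*(X,\sigma)$.

**Step 3: the set $B$ is small.** Consider witnesses with $|B|=b$. Take $\sigma=y$ on $B$ and $\sigma=s$ elsewhere, and bound the minimum in (6) by the square root of this ratio. Under $p_\theta(\cdot\mid y)$, the factor from pairs between $B$ and $U^c$ has mean at most $e^{-cdb}$. It is independent of the edges inside $U$.

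The set $B$ is attached to $T$ by a forest with $b$ edges. The expected number of choices of $B$ and of this forest is at most
$$
\binom Nb(m+b)^b(CL/N)^b\le e^{m+b}(CL)^b .
$$
There are at most $q^{m+b}$ choices of $s$ on $U$. Hence $w\le C^m(CLe^{-cd})^b\le C^me^{-cdb/2}$. For a suitable constant $C_1$, we may therefore assume
$$
|B|\le b_0:=C_1m/d\le\eta m/2 .
$$

Suppose next that more than $\eta m$ edges join $T$ to $B$. At least $t=\lceil\eta m/2\rceil$ of them lie outside the forest. So
$$
w\le\sum_{b\le b_0}C^m(CL)^b\binom{mb}t(CL/N)^t\le C^mL^{-t},
$$
and we discard these witnesses too.

Given $X$ and $y$, the set $B$ can be specified by exploring from $T$. Under (G1), we examine at most $CLm$ nodes and accept at most $b_0$ of them. The number of choices of $B$ and of $s$ on $B$ is thus at most
$$
\exp(Cb_0\log L)\le e^{\eta m},\tag{7}
$$
provided $C_0$ is large.

**Step 4: the true labels on $T$ are nearly determined.** For $i\in T$, let $x_i$ count the neighbors of $i$ with $y$-labels $1,\dots,q$. Let $\hat s_i$ maximize $\phi_k(x_i)$, with a fixed rule for ties. Call $i$ *deviant* if $s_i\ne\hat s_i$. Its *gap* is $\phi_{\hat s_i}(x_i)-\phi_{s_i}(x_i)$. There are three kinds of deviant node.

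*The gap is at least $M$.* Take $\sigma=\hat s$ on $T$ and $\sigma=s$ elsewhere. The ratio in (6) is at most $C^m\exp(-\sum_i\mathrm{gap}_i)$. Witnesses with at least $\eta m$ such nodes therefore have $w\le C^me^{-M\eta m}$. We discard them by taking $M$ large.

*The gap is less than $M$ and $x_i(I_{s_i\hat s_i})\ge R$.* Under $p_\theta(\cdot\mid y)$, the $x_i$ are independent and have independent binomial coordinates. For $k\ne k'$,
$$
\Pr\big(|\phi_k(x_i)-\phi_{k'}(x_i)|\le M,\ x_i(I_{kk'})\ge R\big)\le CM/\sqrt R .
$$
If $x_i(I_{kk'})$ has mean at most $R/2$, this follows from Chebyshev's inequality. Otherwise, one coordinate in $I_{kk'}$ has all atoms at most $C/\sqrt R$, and given the other coordinates it is confined to $CM$ values. Witnesses with at least $\eta m$ such nodes have $w\le C^m(CM/\sqrt R)^{\eta m}$. We discard them by taking $R$ large.

*The gap is less than $M$ and $x_i(I_{s_i\hat s_i})<R$.* By (G3), such a node has more than $R$ neighbors in $U$. By (G2), there are at most $8m/R\le\eta m$ of them.

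Let $\mathcal Y_m(X,s)$ be the set of labelings $y$ with at most $m$ extra nodes, at most $3\eta m$ deviant nodes, $|B|\le b_0$, and every component of $U$ meeting $T$. Every remaining witness belongs to this set. By (7), for given $(X,y)$ satisfying (G1), at most $e^{\eta'm}$ labelings $s$ have $y\in\mathcal Y_m(X,s)$. Here $\eta'\to0$ as $\eta\to0$. Therefore
$$
Z_\theta=\sum_{y\in\mathcal Y_m(X,s)}\frac{p_\theta(X,y)}{p_*(X,s)}
$$
satisfies $\mathbb E[Z_\theta1_{\mathcal G}]\le e^{\eta'm}$. By Markov's inequality, whp
$$
Z_\theta\le(mL)^Ce^{\eta'm}\qquad\text{for all $m$ and all }\theta\in\Theta_m.\tag{8}
$$

Let $C_2$ be a large constant that does not depend on $\eta$. If $m\le C_2L$ and $\eta'C_2\le1/2$, then (8) contradicts (5) with $\sigma=s$. So assume $m>C_2L$.

**Step 5: a large witness has many sub-witnesses.** At least $3m/4$ nodes of $T$ lie in clusters of size at least $m/(4K)$. By the choice of $C_2$, all their affinities are at most $1/2$. At least $m/2$ nodes of $T$ have expected degree at most $8$ inside $T$. Hence at least $m/4$ nodes are each isolated inside $T$ with $p_\theta(\cdot\mid y)$-probability at least $e^{-16}$.

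Put $c_2=e^{-16}/32$. By the Chernoff bound of Appendix A, fewer than $4c_2m$ nodes are isolated inside $T$ with probability at most $e^{-cm}$. The remaining witnesses with this property have $w\le e^{(\eta'+2/L-c)m}$, and we discard them.

Let $f_a$ be the product Poisson law with means $(N\gamma_l\pi_{al})_{l\le q}$. Put $M_0=8/c_2$ and
$$
\Omega_\theta=\Big\{x:\ |x|\le CL,\ \ \max_{a>q}m_af_a(x)>M_0N\max_{k\le q}f_k(x)\Big\}.
$$
Under $p_*(\cdot\mid s)$, a node of $V_k$ has profile $x$ with probability at most $2f_k(x)$ when $|x|\le CL$. The expected number of profiles in $\Omega_\theta$ is therefore at most $2m/M_0$. This number exceeds $c_2m$ with probability at most $e^{-cm}$. Whp this happens for no $m>C_2L$ and no $\theta\in\Theta_m$.

For small $\eta$, we are left with at least $c_2m$ nodes of $T$ that have no neighbor in $U$, are not deviant, and have profiles outside $\Omega_\theta$. Resetting the label $a$ of such a node $i$ to $s_i$ multiplies $p_\theta(X,y)$ by at least
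$$
(1-o(1))\,\gamma_{s_i}\frac{Nf_{s_i}(x_i)}{m_af_a(x_i)}\ge c_3:=\frac{\min_k\gamma_k}{2M_0}.
$$
This holds whichever of the other such nodes have been reset. Each resulting labeling belongs to $\mathcal Y_m(X,s)$. Summing over all subsets and using (5), we obtain
$$
Z_\theta\ge e^{-2m/L}(1+c_3)^{c_2m}.
$$
The constants $c_2$ and $c_3$ do not depend on $\eta$, so this contradicts (8) when $\eta$ is small. Thus whp no witness exists. ∎

## C Proof of Theorem 2

Let $t$ be the number of tree components with $j$ nodes, and put $m=jt$. The model is balanced, so averaging over the labels of a tree, one leaf at a time, gives the same leading terms as in an Erdős–Rényi graph. Thus
$$
\mathbb Et\sim N\frac{j^{j-2}}{j!}d^{j-1}e^{-jd}\to\infty,\qquad \mathbb E[t(t-1)]\sim(\mathbb Et)^2 .
$$
It follows that $t/\mathbb Et\to1$ in probability.

Take $z$ from Lemma A.3 with $K=q$. Since $d\le L$, the first alternative holds whp. Move the $m$ nodes of these trees to a new cluster with proportion $m/N$, and multiply the other proportions by $1-m/N$. Give the new cluster internal affinity $2(j-1)/(jm)$ and affinity zero to the other clusters.

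Before the move, the labels and pairs involving these nodes contribute, per tree, at most
$$
\log\max_k\gamma_k+(j-1)\log\frac{d\lambda}N-jd+O(d\epsilon^{1/3}+dm/N).
$$
The rescaling of the other proportions costs $-(N-m)\log(1-m/N)\le m$. Including this cost, the contribution per tree after the move is at least
$$
j\log\frac mN+(j-1)\log\frac{2(j-1)}{jm}-(j-1)-j-o(1).
$$
Subtract, and substitute $m/N\sim j^{j-1}d^{j-1}e^{-jd}/j!$. The gain per tree is at least
$$
\Gamma_j-O\big(de^{-c_1d/3}+d^je^{-jd}\big)-o(1).
$$
This exceeds $\Gamma_j/2$ when $d_0$ is large. ∎

## D Proof of Theorem 3

We choose $\eta$, $d_0$ and $\delta$ depending only on the model. Given $d$, we then choose $\beta$, a small $\nu$, and a large integer $r$, in that order. All of them are fixed as $N\to\infty$.

**Step 1: the best fit with $q$ clusters.** Let $(\hat\tau,\hat\theta)$ attain $J_q$, with proportions $\hat\gamma$ and affinities $d\hat W/N$. Since $J_q\ge\log p_*(X,s)$, inequality (2) gives $\mathbb E_{\hat\tau}H(Z,\hat\theta)\le CN$. The sizes $|V_{ak}|$ concentrate under the product law $\hat\tau$. By (a) and (c), after renaming the clusters,
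$$
\sum_i(1-\hat\tau_{is_i})\le CN/d,\qquad |\hat\gamma-\gamma|+|\hat W-W|\le C/\sqrt d .
$$
Optimality in $\theta$ matches the total number of edges, so $\hat\gamma^\top\hat W\hat\gamma=1+o(1)$. Hence some $k$ has
$$
\textstyle\sum_l\hat\gamma_l\hat W_{kl}\le1+o(1).\tag{9}
$$
We carry out the construction below for every $k$, and use one that satisfies (9).

Optimality in $\tau_i$ gives
$$
\log\hat\tau_{il}=\mathrm{const}_i+\sum_{j\sim i}\sum_{l'}\hat\tau_{jl'}\log\hat W_{ll'}+O(\sqrt d).
$$
The vectors $P_a=(\gamma_lW_{al})_l$ are distinct probability vectors, so their pairwise relative entropies are positive. For small $\eta$, large $d_0$ and any $n\ge d$, it follows that
$$
\Big|\sum_{j\sim i}\hat\tau_j-nP_a\Big|\le C\eta n\quad\Longrightarrow\quad1-\hat\tau_{ia}\le e^{-cn}.\tag{10}
$$

**Step 2: hubs.** Given $s$, fix $S\subset V_k$ of size $\lfloor\nu N\rfloor$. A *hub* is a node of $S$ with degree exactly $r$ and no neighbor in $S$. Their number $n_H$ satisfies, in probability,
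$$
n_H/N\to\rho:=\nu e^{-d}\big(d(1-\nu W_{kk})\big)^r/r! .
$$
Call a quantity *negligible* if it is at most $C(d)r^C\rho\,n_H$. Note that $\rho$ decays faster than any exponential in $r$.

Let $X'$ be the graph with the hubs deleted. Given $X'$ and the set of hubs, their neighborhoods are independent. Up to $o(1)$ in total variation, each consists of $r$ independent draws from $S^c$ with weights proportional to $W_{ks_j}$. By first and second moments, whp only a negligible number of hubs share a neighbor with another hub. Likewise, only a negligible number of edges join two neighbors of hubs.

Call a hub *clean* if it shares no neighbor with another hub. Let $\mathcal N$ be the set of neighbors of clean hubs.

**Step 3: almost all hubs are assigned to $k$.** A union bound gives $\zeta\in(0,\eta)$, independent of $d\ge d_0$, such that whp
$$
\text{every set of $n\le\zeta N$ nodes spans at most $\eta dn/4$ edges.}\tag{11}
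$$
Remove from $X'$ every node $j$ whose profile in $X'$ differs from $dP_{s_j}$ by more than $\eta d$. Whp there are at most $\zeta N/4$ such nodes. Then repeatedly remove any node with more than $\eta d$ removed neighbors. By (11), the process stops before the removed set has doubled. The remaining set $F$ is a function of $(X',s)$ and has at least $(1-\eta)N$ nodes.

Let $B=\{j\in F:1-\hat\tau_{js_j}>\eta\}$. By Step 1, $|B|\le\zeta N$. By (10), a node of $B$ adjacent to at most one hub has at least $\eta d$ neighbors in $B$. By (11), at least half of the nodes of $B$ are therefore adjacent to two hubs. So $|B|$ is negligible.

All but a fraction $e^{-cr}$ of the hubs have at least $r(P_{kl}-C\eta)$ neighbors in $F\cap V_l$ for every $l$. By (10), all but such a fraction have $1-\hat\tau_{ik}\le e^{-cr}$.

Replacing $\hat\tau_i$ by the point mass at $k$ costs $-\log\hat\tau_{ik}$, which is at most $Cr$ for any hub. Hubs are pairwise nonadjacent, so these costs add up to a negligible error. Doing this for all clean hubs therefore costs at most $e^{-c_4r}n_H$. Here $c_4>0$ depends only on $\eta$ and the model.

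**Step 4: decoupling.** Round $(\hat\gamma,\hat W)$ to a deterministic grid of mesh $N^{-1/2}$. Call the resulting parameter $\theta$ and its matrix $W^\theta$. Let $\tau$ maximize $J(\cdot,\theta)$ subject to all clean hubs having label $k$ with certainty. Then
$$
J(\tau,\theta)\ge J_q-2e^{-c_4r}n_H.\tag{12}
$$
Let $\bar\tau=N^{-1}\sum_i\tau_i$. Refitting the proportions gains $N\,\mathrm{KL}(\bar\tau\|\gamma^\theta)$, so (12) gives $|\bar\tau-\gamma^\theta|\le C\sqrt\rho$.

The constrained objective depends on the edges at clean hubs only through the set $\mathcal N$. Condition on $s$, the set of clean hubs, $\mathcal N$, and all other edges. For each grid point $\theta$, we can then choose $\tau$ deterministically. The division of $\mathcal N$ among the clean hubs remains uniformly random.

**Step 5: the response of a neighbor.** Let $y$ range over the $2q$ vectors $\mathbf 1\pm\delta e_l$. For $j\in\mathcal N$, add the term $\sum_l\tau_{jl}\log y_l$ to the objective and reoptimize $\tau_j$. Since $\tau_j$ was optimal, the new value exceeds $J(\tau,\theta)$ by exactly $\log\langle\tau_j,y\rangle$.

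Call $j$ *special* if it belongs to a two-node component $\{j,j'\}$ of $X'$ and $j'$ is adjacent to no hub. For special $j$, reoptimize $\tau_{j'}$ afterwards. Let $\log g_j(y)$ be the total increase. Then $g_j(y)\ge\langle\tau_j,y\rangle$ and $|\log g_j(y)|\le C\delta$, with $C$ independent of $d$.

For special $j$, the first inequality is uniformly strict for some $y$. Indeed, $y=\mathbf 1+\delta e_l$ changes $\tau_j$ by
$$
\frac{\delta\tau_{jl}}{1+\delta\tau_{jl}}(e_l-\tau_j).
$$
Up to $o(1)$, the log-weights for $j'$ then change by the same multiple of $(\log W^\theta)(e_l-\tau_j)$, where the logarithm is entrywise. If these vectors were constant for every $l$, then $W^\theta$ would have rank one. A balanced matrix of rank one has identical rows, so $W^\theta$ stays away from rank one when $d_0$ is large. The coordinates of $\tau_j$ and $\tau_{j'}$ are bounded below in terms of $d$. Hence, for some $l$, the second update gains a positive constant depending only on $d$, $\delta$ and the model.

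Whp a positive fraction of $\mathcal N$ is special, uniformly in small $\nu$ and large $r$. Let $\bar g(y)$ be the average of $g_j(y)$ over $\mathcal N$. The vectors $y$ average to $\mathbf 1$, so there is $\beta>0$, independent of $\nu$ and $r$, with
$$
\frac1{2q}\sum_y\bar g(y)\ge1+3\beta .
$$
Put $w(y)=\sum_l\bar\tau_lW^\theta_{kl}y_l$. By (9), its average over $y$ is at most $1+C\sqrt\rho+o(1)$. So for small $\nu$ and large $r$, some $y$ satisfies
$$
(1-\nu W_{kk})\,\bar g(y)\ge(1+\beta)\,w(y).\tag{13}
$$

**Step 6: the new cluster.** For $r$ independent uniform draws from $\mathcal N$, we have $\mathbb E\prod g_j(y)=\bar g(y)^r$. Put $Q_v=\Pr(\sum\log g_j(y)\ge v)$. By the pigeonhole principle, some integer $v$ with $|v|\le C\delta r+1$ satisfies
$$
Q_ve^v\ge\bar g(y)^r/(Cr).
$$
In particular, $Q_v\ge e^{-C\delta r}$ for large $r$.

Let $T$ be the set of clean hubs $i$ with $\sum_{j\sim i}\log g_j(y)\ge v$. By Step 4 and the bounded differences inequality for random permutations, $t=|T|\ge Q_vn_H/2$ except with exponentially small probability. This therefore holds for all grid points at once.

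Move $T$ to a new cluster with proportion $t/N$, and rescale the other proportions. Give it internal affinity zero and affinity $\kappa y_l\pi_{kl}$ to cluster $l$, where $\kappa=r/(dw(y))$. Update the neighbors of $T$ as in Step 5.

The objective is a sum of terms involving one or two nodes. The gains of the updates therefore add, apart from pairs of nodes changed in different updates. By Step 2, such pairs contribute a negligible amount. Up to this error, the gain per node of $T$ is at least
$$
\log\frac tN-1+r\log\kappa-\kappa dw(y)+v .
$$
Substitute the bounds on $t$ and $Q_v$, the value of $\rho$, and Stirling's formula. By (13), this is at least
$$
r\log(1+\beta)-C\log r-d+\log\nu,
$$
which exceeds $1$ for large $r$.

Finally, choose $\delta$ so that $C\delta<c_4/2$. Then $t\ge e^{-c_4r/2}n_H/2$, which dominates both the loss in (12) and the negligible terms when $r$ is large. Hence whp $J_{q+1}-J_q\ge t/2\ge c(d)N$. ∎
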